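# How Much of the Barrier Is Needed? Sharp Convergence Limits for Round-Robin and Convoy Coordination in Strongly Convex Distributed Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Staggering the workers of a parameter server relieves its link but makes gradients stale. We ask which schedule converges fastest once both effects are counted. We consider $N$ workers with arbitrarily different smooth, strongly convex losses of condition number $\kappa$, exact gradients, one transfer per slot in each direction, and a common round trip of $\tau$ slots. We optimize over all schedules fixed in advance and all deterministic update rules. For $\tau\le N$, we determine the optimal worst-case linear rate exactly and show that round-robin attains it. For $\tau\ge N$, we introduce a *convoy* schedule that keeps the optimal per-round rate of synchronous training. It stalls for about $N/(2-\kappa^{-1/2})^2$ slots per round instead of $N-1$, roughly a quarter when $N$ and $\kappa$ are large. For fixed $\kappa$, no schedule improves on this overhead by more than $o(N)+2$ slots as $N/\tau\to0$. In the intermediate range the exact optimum remains open, but round-robin is within a factor $\sqrt{10}/3\approx1.054$ of it as $\kappa\to\infty$.**

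***Index Terms*—Distributed Optimization, Synchronization, Staleness, Oracle Complexity**

## I. Introduction

Distributed training often passes every model and gradient through one server. Under Bulk Synchronous Parallel (BSP), workers wait at a barrier while their transfers queue on the server's link. Zhang et al. [1], extending [2], proposed Round-Robin Synchronous Parallel (R²SP), in which workers take evenly spaced turns. They measured shorter iterations at the cost of somewhat more iterations.

Their guiding question was whether contention can be reduced while statistical efficiency stays near its optimum. Their convergence theorem does not settle this. Staggering changes the iteration time by a constant factor, so the answer depends on the exact constant that staleness costs.

In this paper we compute that constant and optimize over the schedule. We work with smooth, strongly convex losses, exact gradients, equal worker speeds, prescribed schedules and deterministic update rules.

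First, when the workers can saturate the link, round-robin is optimal among all schedules. Its rate is the root of an explicit equation (Theorem 1).

Second, when they cannot, much of the barrier can be removed at no loss in rate. Suppose workers are served back to back, and the next round starts after only part of the current round has reported. For large $N$ and $\kappa$, a quarter of the reports suffices to keep *exactly* the optimal per-round rate of BSP (Theorem 2).

Third, this fraction is asymptotically best possible on a lightly loaded link, even among aperiodic schedules and schedules that skip workers (Theorem 3). In that regime, for large $N$ and $\kappa$, neither BSP nor R²SP is optimal.

## II. Research Background

### A. Distributed Training over a Shared Link

The server minimizes $F=\frac1N\sum_{i=1}^N f_i$, starting from $0$. Let $x^*$ be the minimizer.

**Assumption 1. (Losses)** *Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$.*

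**Assumption 2. (Link)** *In each slot $t=1,2,\dots$, the server is idle or sends a point $x_t$ to one worker $i_t$. The reply $(f_{i_t}(x_t),\nabla f_{i_t}(x_t))$ can be used from slot $t+\tau$ on. That worker receives no other request before slot $t+\tau$.*

A *schedule* is a sequence of workers and idle slots that obeys Assumption 2 and is fixed in advance. Its minimax error is

$$E(T)=\inf_{\text{algorithms}}\ \sup_{d,\,f_1,\dots,f_N}\frac{\|\hat x-x^*\|}{\|x^*\|},$$

where $\hat x$ is computed from the replies to slots $1,\dots,T$. Algorithms are deterministic, with unrestricted memory and computation.

We scale so that $L-\mu=1$, hence $\mu=1/(\kappa-1)$. Then $\varphi_i=f_i-\frac\mu2\|\cdot\|^2$ is convex and 1-smooth. Throughout,

$$\rho=1-\kappa^{-1/2},\qquad \eta=2\log(1/\rho).$$

Constants $c,C>0$ in error bounds depend only on $N,\tau,\kappa$.

### B. Coordination Schemes

**BSP** sends one model to all workers and waits for all replies. With back-to-back transfers, a round takes $\tau+N-1$ slots. Its optimal contraction per round is $\rho$: after $K$ rounds the triple momentum method has relative error $O(\rho^K)$ [3], and no deterministic method beats $\kappa^{-1/4}\rho^K$ [4, Cor. 3].

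**R²SP** serves the workers cyclically. It uses every slot if $\tau\le N$, and repeats with period $\tau$ otherwise.

### C. Prior Solutions and Their Limitations

Stale synchronous and semi-asynchronous schemes [5], [6] limit staleness but are not known to be optimal. Oracle lower bounds for finite sums and parallel schedules [7], [8], and time-complexity results for asynchronous and synchronous SGD [9], [10], leave constant factors unspecified. The cyclic method DIAG [11] improves on gradient descent but is not accelerated. DREAM [12] accelerates a single objective under a fixed delay.

The closest works give exact rates or synthesize methods. For one function, the exact minimax error is known [4], [13]. Control-theoretic synthesis designs methods for a given information structure, including delays [14], [15]. These works do not optimize the schedule of a shared link.

We borrow three ideas: the weighted off-by-one inequality [16], [3], per-worker gradient corrections as in SCAFFOLD [17], and the max-type hard functions of Drori and Taylor [4].

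## III. Motivation

### A. Staleness Deep Dive

This section is an informal preview. Call slots $j,\dots,j+\tau-1$ *window $j$*, and call a worker *busy* in it if it is requested there. No request in a window can use a reply to another request in that window.

Give each worker a clock that jumps at its requests. We will show that convergence speed is governed by how fast these clocks can advance under a fixed budget per window. For large $\kappa$, a busy worker costs an amount proportional to

$$(\text{jump})^2+\tfrac43(\text{offset of the jump's midpoint})^2.$$

Any other worker costs its squared offset. Offsets are measured from a freely chosen center.

### B. Insights

With unit jumps, a BSP window costs 1 per worker. Under R²SP with $\tau\ge N$, the midpoints are spread uniformly over a unit interval. For large $N$ the cost is $1+\frac43\cdot\frac1{12}=\frac{10}9$.

Now let all clocks jump by rounds, and consider a window that straddles two rounds. Its busy workers have offsets $\pm\frac12$ and cost $\frac43$ each. Workers waiting between the two rounds cost nothing. So if a quarter of the workers are waiting, the window is no more expensive than a BSP window.

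## IV. Optimal Participant Coordination

### A. Window Conditions

A *weight system* consists of numbers $A_i(j)>0$, nondecreasing in $j$, with $A_i(t+1)=A_i(t)$ unless slot $t$ requests worker $i$. The clocks above are $\log A_i$.

For $0<a\le a'$, put $r=1/a$ and $B=a'/a$, and define

$$h_1(a)=\frac{(a-1)^2}{4a},\qquad h^\circ(a,a')=\frac{B^2/r-3B+1+Br}{4B-1},$$

$$h(a,a')=\begin{cases}h_1(a),& r\ge 2B-1,\\ h_1(a'),& r\le B/(2B-1),\\ h^\circ(a,a'),&\text{otherwise (the middle region).}\end{cases}$$

All proofs are in the appendices.

**Lemma 1. (Sufficiency)** *Take a periodic schedule that uses every worker, and a weight system with $A_{i_t}(t)/A_{i_t}(t+1)=b<1$ at every request. Suppose each window $j$ has a $\lambda_j>0$ with*

$$\sum_{i\text{ busy}}h^\circ\Big(\frac{A_i(j)}{\lambda_j},\frac{A_i(j+\tau)}{\lambda_j}\Big)+\sum_{i\text{ not busy}}h_1\Big(\frac{A_i(j)}{\lambda_j}\Big)\le N\mu,\tag{1}$$

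*and $\lambda_t\ge A_{i_t}(t)$ at every request. Then, after reply $t$, Algorithm 1 has squared error $O(\|x^*\|^2/A_{i_t}(t))$, uniformly in $t$, $d$ and the losses.*

For the converse, fix a schedule and delete its requests after slot $T$. Call a weight system *admissible* if $A_i(1)=1$ for all $i$ and each window $j\le T+1$ has a $\lambda_j>0$ with

$$\sum_{i=1}^N h\Big(\frac{A_i(j)}{\lambda_j},\frac{A_i(j+\tau)}{\lambda_j}\Big)\le N\mu.\tag{2}$$

**Lemma 2. (Necessity)** *Let $A^*$ be the supremum of $\max_iA_i(T+1)$ over admissible systems. Then $E(T)^2\ge1/((2+\mu)A^*)$.*

### B. R²SP on a Saturated Link

Write $\sigma_n(s)=\sinh(ns)/\sinh s-n$ and $w=e^{Ns}$. For $\tau\le N$, let $s>0$ solve

$$\frac N{\kappa-1}=\tau\frac{(w-1)^2}{2w-1}+\frac{2w^3}{4w^2-1}\,\sigma_\tau(s)+\frac12\sigma_{N-\tau}(s).\tag{3}$$

The right side increases from $0$ to $\infty$, so $s$ is unique. For $N=\tau=1$ it gives $e^{-s}=\rho$.

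**Theorem 1. (Optimality of Round-Robin)** *Under Assumptions 1 and 2 with $\tau\le N$, every schedule has $E(T)\ge ce^{-sT}$, and R²SP has $E(T)\le Ce^{-sT}$.*

### C. Convoys on a Lightly Loaded Link

Let $\tau\ge N$. The *convoy with stall $\delta$* requests worker $i$ in slot $k(\tau+\delta)+i$, for rounds $k=0,1,\dots$. Worker $i$'s request can use the previous round's replies from workers $1,\dots,\min\{N,i+\delta\}$. Stall $N-1$ has the timing of BSP, and stall $0$ has the staleness of R²SP.

**Theorem 2. (Staleness without Loss)** *Under Assumptions 1 and 2 with $\tau\ge N$, the convoy with*

$$\delta=\min\Big\{N-1,\ \Big\lceil\frac N{(1+\rho)^2}\Big\rceil\Big\}$$

*has $E(T)\le C\rho^{T/(\tau+\delta)}$.*

**Theorem 3. (Necessity of the Stall)** *Under Assumptions 1 and 2, every schedule has $E(T)\ge c\rho^{T/\tau}$. Moreover, for each $\kappa>1$ and $\alpha\in(0,1)$ there is a $K=K(\kappa,\alpha)$ such that, for all $N$ and all $\tau\ge KN$, every schedule has*

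$$E(T)\ge c\,\rho^{T/(\tau+\delta')},\qquad \delta'=\frac N{(1+\rho)^2}-\alpha N-1.$$

## V. Implementation

The server keeps a table $q=(q_1,\dots,q_N)$ that estimates the gradients $\nabla\varphi_i(x^*)$. Its model estimate is $z(q)=-\frac1{N\mu}\sum_iq_i$. For a request $t$ to worker $i$, set $\omega_t=A_i(t+1)$ and

$$U_t(q)=(1-b)z(q)+bq_i,\qquad M_t(q)=(2-b)q_i-(1-b)z(q).$$

For window $j$, define the quadratic form

$$P_j(q)=\sum_iA_i(j)\langle q_i,q_i-z(q)\rangle-\frac14\sum_{\text{requests }t\in[j,j+\tau)}\omega_t\|U_t(q)\|^2.$$

**Algorithm 1.**

1. *Initialize.* Collect all $\nabla f_i(0)$, then restart the slot count at a period boundary. This takes a constant number of slots. Set $q_i^j=\nabla\varphi_i(0)-\nabla F(0)$ for $j\le0$.
2. *Request $t$.* Let $(x^-,g^-)$ be the worker's previous point and its $\varphi_i$-gradient there. Set $v_t=U_t(q^{t-\tau})$ and send $x_t=v_t+b(x^--g^-)$.
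3. *Reply $t$.* With $g_t=\nabla\varphi_i(x_t)$, choose
$$q^t\in\arg\min_q\ P_t(q^{t-1}-q)+\frac{\omega_t}4\|2g_t-v_t-M_t(q)\|^2,$$
and output $z(q^t)$. For an idle slot, set $q^t=q^{t-1}$.

Step 3 is a least-squares problem whose coefficients do not depend on the losses. The server stores $O(N)$ vectors.

## VI. Evaluation

We compare the proved rates analytically. Since $\sigma_n(s)=(n^3-n)s^2/6+O(s^4)$, equation (3) gives, as $\kappa\to\infty$,

$$s\sim\sqrt{\frac N{\Theta\kappa}},\qquad \Theta=\tau N^2+\frac{\tau^3-\tau}9+\frac{(N-\tau)^3-(N-\tau)}{12}.$$

For $\tau\ge N$, the $k$th request of R²SP can use exactly the first $k-N$ replies, just as when $\tau=N$. It therefore needs $\sqrt{10/9-1/(9N^2)}$ times as many rounds as BSP in this limit. By Theorem 3, it is within a factor $\sqrt{10}/3$ of the best schedule.

**Table I.** Slots needed to reduce the error by a factor $e$, in units of $\tau\sqrt\kappa$, as $\kappa\to\infty$ and then $N\to\infty$.

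| $\tau/N$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| BSP | 3 | 2 | 1.5 | 1.2 | 1.1 |
| R²SP | 1.448 (optimal) | 1.054 (optimal) | 1.054 | 1.054 | 1.054 |
| Convoy | n/a | 1.25 | 1.125 | 1.05 | 1.025 |

In this limit the convoy overtakes R²SP at $\tau\approx4.62N$.

## VII. Conclusion

In this model, round-robin is the best schedule on a saturated link. On a lightly loaded link, a short stall recovers the synchronous rate, and its length is asymptotically necessary.

We have not determined the exact optimum for $\tau>N$, and the constant $K$ is not explicit. Our hard instance depends on the schedule, so the lower bounds do not cover expected error under random schedules, or schedules chosen from the replies. Gradient noise, local steps and nonconvex losses also remain open.

## Appendix A: The Window Cost

Put $\gamma=c(1-c-c')$ and $\gamma'=c'(1-c')$. Then

$$h(a,a')=\max_{c\le0\le c'}\{a\gamma+a'\gamma'-c-c'\}.\tag{4}$$

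Indeed, the objective is strictly concave when $4a'>a$. Its unconstrained maximizer is

$$c=\frac{B-(2B-1)r}{4B-1},\qquad c'=\frac{2B-1-r}{4B-1},$$

with value $h^\circ$. In the first two cases of the definition of $h$, the optimality conditions give $c'=0$ and $c=0$, respectively. Uniqueness of the maximizer makes $h$ continuously differentiable, with gradient $(\gamma,\gamma')$.

Let $H(y,y')=h(e^y,e^{y'})$ for $y\le y'$, and let $m=(y+y')/2$. In the middle region,

$$H=\frac{2B^{3/2}\cosh m-3B+1}{4B-1},\qquad \partial_yH=\frac{(1-c')^2-r^2}{4r},\qquad \partial_{y'}H=\frac{Bc'(1-c')}r.\tag{5}$$

We use four properties.

**(a) $H$ is convex, and strictly convex in the middle region.** There, $2B^{3/2}\cosh m/(4B-1)$ has a strictly convex logarithm in $(\log B,m)$. The remainder $-\frac34+\frac1{4(4B-1)}$ is convex in $\log B$. In the other regions, $H$ is $(\cosh y-1)/2$ or $(\cosh y'-1)/2$. Convexity extends across the boundaries because $H$ is $C^1$.

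**(b) Sorted matching minimizes a sum of values of $H$.** At fixed $y$, the derivative $\partial_yH$ is constant in $y'$ in the outer regions. It decreases in the middle region, because $c'<\frac12$ increases with $B$. Hence uncrossing two oppositely ordered pairs never increases their total cost. It also preserves $y\le y'$.

**(c) At fixed $B$ in the middle region, both derivatives in (5) decrease with $r$.** This follows by substituting $1-c'=(2B+r)/(4B-1)$ and using $0<c'<\frac12$. Also $\partial_{y'}H>0$, and $\partial_yH+\partial_{y'}H$ is odd in $m$.

**(d) Admissible clocks stay close together.** By (4), $h\ge0$, $h\ge h_1(a)$ if $a\le1$, and $h\ge h_1(a')$ if $a'\ge1$. Write $y_i=\log A_i$ and $\ell_j=\log\lambda_j$. Then (2) places all $y_i(j)$ and $y_i(j+\tau)$ within a constant $K_0=K_0(N,\kappa)$ of $\ell_j$. In particular, $A^*<\infty$.

## Appendix B: Upper Bounds

### Proof of Lemma 1

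*The forms $P_j$ are nonnegative.* Fix a table $e$, and put $\zeta=z(e)$ and $r_i=\lambda_j/A_i(j)$. Add $\lambda_j\langle\zeta,\sum_ie_i+N\mu\zeta\rangle=0$ to $P_j(e)$ and complete squares. This gives

$$P_j(e)=\sum_iA_i(j)\,d_i\|e_i-k_i\zeta\|^2+\lambda_j(N\mu-\Sigma_j)\|\zeta\|^2\ge0,\tag{6}$$

where $\Sigma_j$ is the left side of (1). For a busy worker, $d_i=1-b/4$ and $k_i=(3-b-2r_i)/(4-b)$. For the others, $d_i=1$ and $k_i=(1-r_i)/2$.

Put $Q_t=P_t+\frac{\omega_t}4\|M_t\|^2$, omitting terms that belong to idle slots here and below. The identity $\|M_t(e)\|^2-\|U_t(e)\|^2=4(1-b)\langle e_i,e_i-\zeta\rangle$ gives

$$P_{t+1}=Q_t-\tfrac14\omega_{t+\tau}\|U_{t+\tau}\|^2.\tag{7}$$

*The worker inequality.* Let $q_i^*=\nabla\varphi_i(x^*)$, so $z(q^*)=x^*$. Put $e^t=q^t-q^*$ and $\hat U_t=U_t(e^{t-\tau})$. For a point $x$, define

$$\tilde g=\nabla\varphi_i(x)-q_i^*,\qquad u=x-x^*-\tilde g,$$

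$$D=\varphi_i(x)-\varphi_i(x^*)-\langle q_i^*,x-x^*\rangle-\tfrac12\|\tilde g\|^2.$$

A convex 1-smooth function satisfies

$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\tfrac12\|\nabla\varphi(y)-\nabla\varphi(x)\|^2.$$

This yields $0\le D\le\langle\tilde g,u\rangle$ and $D-D^-\le\langle\tilde g,u-u^-\rangle$, where a minus superscript denotes the worker's previous point. Step 2 gives $u_t-bu^-=\hat U_t-\tilde g_t$. Hence

$$D_t-bD^-\le\langle\tilde g_t,\hat U_t-\tilde g_t\rangle=\tfrac14\big(\|\hat U_t\|^2-\|2\tilde g_t-\hat U_t\|^2\big).\tag{8}$$

*The server inequality.* The objective in Step 3 is a nonnegative quadratic with quadratic part $Q_t$. It therefore has a minimizer, and its value at $q^*$ is at least $Q_t(e^t)$. Since $U_t(q^*)+M_t(q^*)=2q_i^*$,

$$Q_t(e^t)\le P_t(e^{t-1})+\tfrac{\omega_t}4\|2\tilde g_t-\hat U_t\|^2.\tag{9}$$

*Conclusion.* Let $D_i(j)$ be the value of $D$ at worker $i$'s last point before slot $j$. By (7)–(9), the quantity

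$$\mathcal E_j=P_j(e^{j-1})+\frac14\sum_{t\in[j,j+\tau)}\omega_t\|\hat U_t\|^2+\sum_iA_i(j)D_i(j)$$

is nonincreasing, and $Q_t(e^t)\le\mathcal E_{t+1}$. Initially $\|e_i^0\|\le(2+\mu)\|x^*\|$ and $D_i(1)\le\frac12\|x^*\|^2$. So $Q_t(e^t)=O(\|x^*\|^2)$.

For $i=i_t$ we have

$$M_t(e)=(2-b)(e_i-k_i\zeta)+\frac{2(1-(2-b)r_i)}{4-b}\,\zeta.$$

Since $r_i\ge1$, the last coefficient has magnitude at least $(1-b)/2$. Together with (6), this gives $A_i(t)\|\zeta\|^2=O(Q_t(e))$. Finally, $z(e^t)=z(q^t)-x^*$. ∎

### Proof of the upper bound in Theorem 1

Let $A_i(j)=e^{2st}$, where $t\ge j$ is worker $i$'s next request. Let $\lambda_j=e^{s(2j+N+\tau-1)}$.

The worker requested in slot $j+u$, for $0\le u<N$, has

$$\log(A_i(j)/\lambda_j)=y_u^\circ:=(2u-N-\tau+1)s.$$

It is busy exactly when $u<\tau$, and then $B=w^2$ and $m=(2u-\tau+1)s$. These pairs lie in the middle region, because $1<r<B$.

Since $\sum_{u=0}^{n-1}\cosh((2u-n+1)s)=n+\sigma_n(s)$, the left side of (1) equals the right side of (3). Lemma 1 applies. ∎

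### Proof of Theorem 2

Set $B=\rho^{-2}$ and $A_i(j)=B^k$, where $k$ counts worker $i$'s requests before slot $j$. A window meets at most two rounds.

Suppose it meets only one. Busy workers have weights $(A,BA)$, and the others have weight $A$ or $BA$. Choose $\lambda_j=A/\rho$. Each busy worker costs $(1/\rho-1)^2/(2/\rho-1)=\mu$. Each other worker costs $h_1(\rho)\le\mu$.

Suppose instead that it contains workers $i,\dots,N$ of one round and $1,\dots,i'$ of the next. Then $\tau+\delta+i'-i\le\tau-1$, so at least $\delta$ workers are not busy. This is impossible if $\delta=N-1$. Otherwise, choose $\lambda_j=A$, the common weight of the workers that are not busy. They cost zero. A busy worker has weights $(A/B,A)$ or $(A,BA)$, and in both cases costs

$$h_0=\frac{(B-1)^2}{4B-1}=\frac\mu\theta,\qquad \theta=1-\frac1{(1+\rho)^2}.\tag{10}$$

Since $N-\delta\le\theta N$, condition (1) holds. In both cases $\lambda_t\ge A_{i_t}(t)$, so Lemma 1 applies. ∎

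## Appendix C: Proof of Lemma 2

A *profile* is a list $(c_i,c_i')_{i\le N}$ with $c_i\le0\le c_i'$ and $\sum_i(c_i+c_i')=-N\mu$. Define $\gamma_i,\gamma_i'$ as in Appendix A. To a profile with a *label* $j\in\{1,\dots,T+1\}$, associate the vector with entries

$$S_t=\gamma_{i_t}\mathbf 1[j>t]+\gamma_{i_t}'\mathbf 1[j>t-\tau]\quad\text{for each request }t,\qquad S_\infty=\mathbf 1[j=T+1].$$

Fix $0<\varepsilon<1/(1+(1+\mu)A^*)$.

*Step 1: some convex combination has all $S_t>0$ and $S_\infty>\varepsilon$.*

Otherwise, separation gives a nonzero $(\nu,\nu_\infty)\ge0$ with $\sum_t\nu_tS_t+\nu_\infty S_\infty\le\nu_\infty\varepsilon$ for every labeled profile. Put

$$\hat A_i(j)=\sum_{t<j,\ i_t=i}\nu_t,\qquad W_j(A)=\sup_{\text{profiles}}\sum_i\big(A_i(j)\gamma_i+A_i(j+\tau)\gamma_i'\big).$$

Then $W_j(\hat A)\le\nu_\infty\varepsilon$ for all $j$, and $W_{T+1}(\hat A)\le\nu_\infty(\varepsilon-1)$.

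Every profile satisfies

$$\sum_i(\gamma_i+\gamma_i')=-N\mu-\sum_i(c_i^2+c_ic_i'+c_i'^2)\le-N\mu.$$

So for $\chi>\nu_\infty\varepsilon/(N\mu)$, the weight system $A=1+\hat A/\chi$ has $W_j(A)<0$.

The problem defining $W_j(A)$ is a strictly concave quadratic program. Let $\lambda_j$ be a Lagrange multiplier for its equality constraint. If $\lambda_j\le0$, the choice $c_i=0$, $c_i'=\frac12$ would make the Lagrangian positive. Hence $\lambda_j>0$. Dividing by $\lambda_j$ and using (4) gives (2), so $A$ is admissible.

It follows that $\max_i\hat A_i(T+1)\le\nu_\infty\varepsilon A^*/(N\mu)$. This forces $\nu_\infty>0$. Testing $W_{T+1}(\hat A)$ with $c_i=-\mu$, $c_i'=0$ now gives $1-\varepsilon\le(1+\mu)\varepsilon A^*$, a contradiction.

*Step 2: the hard losses.*

Index the terms of this finite combination by $p$, with coefficients $\xi_p^2$ and labels $j_p$. Take orthonormal vectors $\mathbf e_p$, and set $x^*=\sum_p\xi_p\mathbf e_p$.

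Fix a worker $i$ with requests $t_0<\dots<t_{n-1}$, and put $t_n=\infty$. Define

$$G_m=\sum_p\xi_p\big(c_{p,i}\mathbf 1[j_p\le t_m]+c_{p,i}'\mathbf 1[j_p\le t_m-\tau]\big)\mathbf e_p,$$

with $\Delta_0=G_0$ and $\Delta_m=G_m-G_{m-1}$. The sign constraints give $\langle\Delta_l,\Delta_m\rangle\le0$ for $l\ne m$. With $g(\vartheta)=\sum_m\vartheta_m\Delta_m$, let

$$\varphi_i(x)=\max_{1=\vartheta_0\ge\dots\ge\vartheta_n\ge0}\Big\{\langle g(\vartheta),x\rangle-\tfrac12\|g(\vartheta)\|^2+\sum_{m\ge1}\vartheta_m\langle\Delta_m,G_{m-1}\rangle\Big\}.$$

This is the conjugate of a closed 1-strongly convex function, so it is convex and 1-smooth. Its gradient is $g(\vartheta)$ at a maximizer. The partial derivative of the objective in $\vartheta_m$ is

$$\langle\Delta_m,\ x-g(\vartheta)+G_{m-1}\rangle.\tag{11}$$

At $x=x^*$ and $\vartheta=\mathbf 1$, sum (11) over $m>l$. Coordinate $p$ contributes $\xi_p^2$ times the following:

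- $0$, if $j_p\le t_l-\tau$;
- $\gamma'_{p,i}$, if $t_l-\tau<j_p\le t_l$;
- $\gamma_{p,i}+\gamma'_{p,i}$ or $\gamma_{p,i}+\gamma'_{p,i}-c_{p,i}c'_{p,i}$, if $j_p>t_l$.

The sum is therefore at least $S_{t_l}>0$. The vertices of the feasible set are the prefix indicators, so $\vartheta=\mathbf 1$ is optimal. Thus $\sum_i\nabla\varphi_i(x^*)=-N\mu x^*$, and $x^*$ minimizes $F$.

*Step 3: hiding the directions.*

Suppose $x\perp\mathbf e_p$ whenever $j_p>t_m-\tau$. Then $x\perp\Delta_{m'}$ for all $m'>m$. Maximize subject to $\vartheta_{m'}=0$ for these indices. At that maximizer, (11) for index $m'$ equals

$$\sum_{l<m'}(1-\vartheta_l)\langle\Delta_l,\Delta_{m'}\rangle\le0.$$

So it is also a global maximizer. The reply at $x$ therefore involves only directions with labels at most $t_m$.

Now choose the directions in order of their labels, in a sufficiently large dimension. The queries before slot $j+\tau$ depend only on replies before slot $j$. We can thus choose the directions of label $j$ orthogonal to those queries. We choose those of label $T+1$ orthogonal to the output as well.

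Then $\|x^*\|=1$ and $\|\hat x-x^*\|^2\ge S_\infty>\varepsilon$. Since $A^*\ge1$, the lemma follows. ∎

## Appendix D: Lower Bound in Theorem 1

Take an admissible system and put $J=T+1$. By Lemma 2 and (d), it suffices to show $\ell_J-\ell_1\le2sJ+2K_0$.

*An interlacing inequality.* Let $q_0\le\dots\le q_{n-1}$ sum to zero. Let $X_1,\dots,X_J$ be sorted lists of length $n$, where each multiset arises from the previous one by replacing at most one element. Then

$$\sum_j\langle q,X_j\rangle\ge\Big(\sum_uuq_u\Big)(\min X_J-\max X_1).\tag{12}$$

To see this, put $\psi_r=\sum_{u\ge r}q_u\ge0$, so that $\langle q,X_j\rangle=\sum_{r\ge1}\psi_r(X_{j,r}-X_{j,r-1})$. A single replacement gives $X_{j+1,r-1}\le X_{j,r}$. Summing over $j$ and using $\sum_{r\ge1}\psi_r=\sum_uuq_u$ proves (12).

*Three slowly changing lists.* We maintain a set $\mathcal P_j$ of $\tau$ workers containing all those busy in window $j$. It changes only when slot $j+\tau$ requests an outsider. In that case, insert the outsider and remove $i_j$. If slot $j$ is idle, remove instead a member not requested in slots $j+1,\dots,j+\tau-1$.

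Let $X_j$ and $Y_j$ be the sorted values of $y_i(j)$ and $y_i(j+\tau)$ over $\mathcal P_j$. Let $Z_j$ be the sorted values of $y_i(j)$ outside $\mathcal P_j$. By Assumption 2, each list changes by at most one replacement per step.

*Comparison with round-robin.* By (b), condition (2) implies

$$\sum_{u<\tau}H(X_{j,u}-\ell_j,\,Y_{j,u}-\ell_j)+\sum_u\frac{\cosh(Z_{j,u}-\ell_j)-1}2\le N\mu.$$

Equality holds at the round-robin configuration of Appendix B. That configuration consists of the pairs $(y_u^\circ,y_u^\circ+2Ns)$ for $u<\tau$, and the points $y_u^\circ$ for $u\ge\tau$.

Let $(p_u,p_u')$ be the gradient of $H$ at pair $u$, and let $G=\frac1\tau\sum_up_u'>0$. Define

$$q_u^X=p_u+G,\qquad q_u^Y=p_u'-G,\qquad q_u^Z=\tfrac12\sinh y_{u+\tau}^\circ.$$

By (c) and the symmetry of the configuration, each of these vectors is nondecreasing and sums to zero. Hence $\ell_j$ cancels from the tangent-plane inequality, which reads

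$$\langle q^X,X_j\rangle+\langle q^Y,Y_j\rangle+\langle q^Z,Z_j\rangle+G\sum_i\big(y_i(j+\tau)-y_i(j)\big)\le2s\Phi,$$

where

$$\Phi=\sum_uuq_u^X+\sum_uuq_u^Y+\sum_uuq_u^Z+GN\tau>0.$$

Sum over $j\le J$. Apply (12) to the first three terms and telescope the last. By (d), the result is $\Phi(\ell_J-\ell_1-2K_0)\le2s\Phi J$. ∎

## Appendix E: Proof of Theorem 3

Take an admissible system, and let $\bar y(j)$ be the mean of the $y_i(j)$. Define the *deficit* of window $j$ as

$$\pi_j=\eta-\big(\bar y(j+\tau)-\bar y(j)\big).$$

The point $(-\eta/2,\eta/2)$ lies in the middle region. There $H=\mu$ and $\nabla H=(-G,G)$ for some $G>0$. The function

$$\Psi(y,y')=H(y,y')-\mu-G(y'-y-\eta)$$

is convex and nonnegative, and by (a) it vanishes only at that point. Condition (2) gives

$$\frac1N\sum_i\Psi\big(y_i(j)-\ell_j,\ y_i(j+\tau)-\ell_j\big)\le G\pi_j.$$

Thus $\pi_j\ge0$. Outside any ball around its zero, $\Psi$ is at least a positive multiple of the distance to that zero. Consequently:

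> **(∗)** As $\pi_j\to0$, the mean absolute deviations of $y_i(j)$ from $\bar y(j)$, and of $y_i(j+\tau)$ from $\bar y(j)+\eta$, tend to zero uniformly in $N$.

Telescoping gives

$$\tau\big(\bar y(J)-\eta\big)\le\eta J-\sum_{j\le J}\pi_j.\tag{13}$$

With Lemma 2 and (d), this proves $E(T)\ge c\rho^{T/\tau}$.

For the second claim, put $\beta=\alpha/10$ and $d_0=(1-\theta)N-1$, so that $\delta'=d_0-10\beta N$. We may assume $\delta'>0$. We show that, for a suitable $M=M(\kappa,\beta)$ and all large $K$, every block of $M\tau$ consecutive windows has total deficit at least $\eta M\delta'$. Then (13) yields

$$\bar y(J)\le\frac{\eta J}\tau\Big(1-\frac{\delta'}\tau\Big)+O(1)\le\frac{\eta J}{\tau+\delta'}+O(1),$$

and Lemma 2 with (d) finishes the proof.

We may assume the block's total deficit is at most $\eta MN$. Below, $o(1)$ refers to $K\to\infty$ with $\kappa,\beta,M$ fixed, uniformly in $N$.

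*Step 1: the block contains nearly synchronous rounds.*

By averaging, some index $\phi$ among the block's first $\tau$ windows has $\sum_{k<M}\pi_{\phi+k\tau}\le\eta M/K$. Define the frames $I_k=[\phi+k\tau,\phi+(k+1)\tau)$, and put $L_k=\bar y(\phi)+k\eta$.

By (∗), the clocks at time $\phi+k\tau$ are within $o(1)$ of $L_k$ in mean absolute deviation, for all $k\le M$. In particular, each frame contains at least $(1-\beta)N$ requests.

*Step 2: these rounds drift.*

Let $a=\lfloor(\theta/2+\beta)N\rfloor+1$. Since $\delta'>0$, each frame has at least $2a$ requests. Let $t_k$ be the slot of the $a$th last request in $I_k$, and let $k\le M-2$.

Suppose window $t_k$ contained $a$ requests of $I_{k+1}$. It would then have $2a$ distinct busy workers. Of these, $a$ have clock pairs near $(L_k,L_{k+1})$, and $a$ have pairs near $(L_{k+1},L_{k+2})$.

Bound their costs by the tangent planes of $H$ at $(-\eta,0)$ and $(0,\eta)$, respectively. Both points lie in the middle region and have value $h_0$ by (10). The common shift $\ell_{t_k}-L_{k+1}$ cancels by (c). The window therefore costs at least

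$$2ah_0-o(N)\ge N\mu+2\beta Nh_0-o(N)>N\mu,$$

contradicting (2).

So the $a$th request of $I_{k+1}$ occurs no earlier than slot $t_k+\tau$. Each slot carries at most one request, hence

$$t_{k+1}\ge t_k+\tau+(1-\beta)N-2a+1\ge t_k+\tau+d_0-3\beta N.\tag{14}$$

*Step 3: drift creates deficit.*

For $j\in I_k$, let $u(j)$ be the fraction of workers requested in $I_k$ before slot $j$. Then $\bar y(j)=L_k+u\eta+o(1)$, and the mean absolute deviation of the clocks is $2u(1-u)\eta+o(1)$.

By (∗), $u(j)\in[\beta,1-\beta]$ forces $\pi_j\ge c_1$ for some $c_1=c_1(\kappa,\beta)>0$. Within a frame, such slots form an interval containing $t_k$.

Among the frames $I_0,\dots,I_{M-2}$, choose $I_{k_1}$ from the first $\lceil\beta M\rceil$ and $I_{k_2}$ from the last $\lceil\beta M\rceil$, each with total deficit at most $\eta N/\beta$. In these two frames, the interval just described has at most $S=\eta N/(\beta c_1)$ slots.

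Fix $M\ge2/\beta$ so large that $2S+1\le\beta MN$. This choice is independent of $N$ and $K$. Then $R=k_2-k_1\ge(1-3\beta)M$.

Consider an integer $j$ with $t_{k_1}+S<j<t_{k_2}-R\tau-S$. Then $j\in I_{k_1}$ with $u(j)>1-\beta$, and $j+R\tau\in I_{k_2}$ with $u(j+R\tau)<\beta$. Therefore

$$\sum_{r=0}^{R-1}\pi_{j+r\tau}=R\eta-\bar y(j+R\tau)+\bar y(j)\ge(1-3\beta)\eta.$$

These $j$ are distinct modulo $\tau$. By (14), there are at least $R(d_0-3\beta N)-2S-1$ of them. The block's total deficit is thus at least

$$(1-3\beta)\eta\big[(1-3\beta)M(d_0-3\beta N)-\beta MN\big]\ge\eta M(d_0-10\beta N)=\eta M\delta'.\qquad∎$$
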